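# Graph matching with a collapsed bipartite network: a sufficient projection can make the problem NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bipartite network is often replaced by its one-mode projection before it is matched to a unipartite graph. We study the computational cost of this step when the columns of the bipartite network are independent draws from a zero-field Ising model on a relabeled copy of a known graph. The graph has $n$ vertices and maximum degree at most $d$, and all edges have the same known coupling $\theta\ne0$, with $\tanh\theta$ rational. Here the projection is a sufficient statistic, and the uncollapsed network can be matched exactly in polynomial time from $O(\log n)$ columns. We prove that for $\theta<0$, large $d$, and any sufficiently large polynomial number of columns, no polynomial-time algorithm based on the projection matches a fixed positive fraction of the vertices on every such graph, unless $\mathrm{NP}=\mathrm{RP}$. For any $\eta>0$ and sufficiently weak negative couplings, $d|\theta|\ge1+\eta$ is enough. This is asymptotically sharp, because for $\theta\ge-1/d$ the projection can be matched exactly in polynomial time from $n^3$ columns. At every coupling it can also be matched efficiently from between $C\log n$ and $c\sqrt n$ columns, so additional data can turn an easy collapsed problem into a hard one.

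## 1 Introduction

Recovering the vertex correspondence between two networks is a prerequisite for analyzing them jointly. For pairs of correlated unipartite random graphs, much is known about when this is statistically possible and when it can be done efficiently (Wu et al., 2022; Mao et al., 2023). Often, however, one of the two networks is bipartite and records which items, documents or events each vertex is attached to. The usual remedy is to count the items shared by each pair of vertices, and to match the resulting one-mode projection to the other graph.

Arroyo, Priebe and Lyzinski (2020) asked whether this collapsing step is justified. They modeled the columns of the bipartite network as samples from a Markov random field on a shuffled copy of the unipartite graph, and proved that maximum likelihood matching is consistent. They gave examples with unequal parameters in which direct matching to the projection fails. For an Ising model with a single coupling, on the other hand, they showed that maximum likelihood is itself a quadratic assignment problem between the graph and the projection. In that case collapsing discards no information about the permutation.

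This paper determines whether collapsing is also computationally harmless in this most favorable setting. We give the algorithm the entire model, including the graph and the coupling, and withhold only the vertex labels. On graphs of bounded degree, the uncollapsed problem is then easy: one learns the shuffled graph from the columns (Bresler, 2015) and computes an isomorphism (Luks, 1982). Our main result concerns negative couplings and sufficiently large degree bounds and polynomial sample sizes. In that regime the collapsed problem is NP-hard over worst-case graphs, even if only a small fraction of the vertices has to be matched. Keeping co-occurrence counts of any fixed higher order does not remove the obstruction. We also locate the onset of hardness in the limit of weak couplings.

The closest earlier results are those of Montanari (2015) and Bresler, Gamarnik and Shah (2014). They showed that estimating the real parameters of a graphical model from its sufficient statistics is intractable, by using an estimator on adaptively chosen mean vectors to approximate a partition function. Bento and Montanari (2009) showed that several structure learning methods fail under long-range correlations. Jayakumar et al. (2026) proved that moments of sufficiently high order, depending on the model, allow efficient learning, and asked about lower orders. Risteski and Vuong (2026) embedded signature schemes in Ising models to prove hardness of learning to sample. Han, Rigollet and Stepaniants (2023) found minimax rates for aligning Gaussian covariance matrices.

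The matching problem requires a different argument from parameter estimation. It has no unknown real parameter, and all candidate models have the same partition function, so their likelihoods are easy to compare. The NP-hardness of general quadratic assignment does not apply either, because the second matrix must be the projection of actual samples from the first. A reduction has to generate such a projection without knowing the permutation behind it. We do this with a graph whose relabelings contain a linear code, and whose low-order moments reveal only a corrupted version of the true codeword.

## 2 Problem formulation

### 2.1 The bipartite-to-unipartite model with a known coupling

Let $A\in\{0,1\}^{n\times n}$ be the adjacency matrix of a simple graph of maximum degree at most $d$. Let $P^*$ be an unknown permutation matrix, and put $W=(P^*)^\top AP^*$. The columns of $X\in\{\pm1\}^{n\times m}$ are drawn independently from

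$$
\mathbb P(x)\propto\exp\Big(\theta\sum_{i<j}W_{ij}x_ix_j\Big), \tag{1}
$$

and the bipartite network has incidence matrix $B_{ik}=(1+X_{ik})/2$. The constants $d$ and $\theta\neq0$ are fixed and known. We assume throughout that $\lambda=\tanh|\theta|$ is rational, so that the model has a finite description.

In the notation of Arroyo et al., (1) is the Ising model with $\Theta=2\theta W$ and $\beta_i=-2\theta\sum_jW_{ij}$. Their Theorem 2 takes $\beta=0$ instead. We use the centered version, in which every bipartite edge has probability $1/2$. The partition function does not depend on the permutation, so the maximum likelihood estimator is

$$
\operatorname*{argmax}_{P}\ \theta\operatorname{Tr}\big(P^\top AP\,XX^\top\big). \tag{2}
$$

### 2.2 Collapsing and matching accuracy

The one-mode projection is $BB^\top$. Its diagonal contains the row sums of $B$. Together with $m$, which is always given, it therefore determines $XX^\top$ and $X\mathbf 1$, and it is sufficient for $P^*$. More generally, the *projection of order $r$* is

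$$
B^{[r]}=\Big(\sum_{k=1}^m\prod_{i\in S}B_{ik}\Big)_{S\subseteq[n],\ 1\le|S|\le r}.
$$

Thus $B^{[2]}$ is the one-mode projection.

Since $P^*$ is identifiable only up to automorphisms, we call any isomorphism from $A$ to $W$ an *exact matching*. The *accuracy* of a bijection $\hat\pi$ is

$$
\operatorname{acc}(\hat\pi)=\frac1n\,\#\{i:\ \text{some exact matching sends } i \text{ to } \hat\pi(i)\}.
$$

This is a lenient criterion, as different vertices may be credited by different exact matchings.

## 3 The computational cost of collapsing

The following theorem is our main result. All proofs are in the Appendix.

**Theorem 1.** *There are positive constants $C_0(r)$, $\theta_0(\eta,r)$ and $d_0(\theta,r)$ with the following property. Fix $r\ge2$, $\theta<0$ and $d$ such that either*

*(i) $d|\theta|\ge1+\eta$ and $|\theta|\le\theta_0(\eta,r)$ for some $\eta>0$, or*

*(ii) $d\ge d_0(\theta,r)$.*

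*Let $m=m(n)$ be polynomially bounded and computable in polynomial time, with $m\ge n^{C_0(r)}$. Suppose that, for some $\varepsilon>0$, a randomized polynomial-time algorithm with input $(A,B^{[r]})$ achieves*

$$\mathbb E\operatorname{acc}(\hat\pi)\ge\varepsilon$$

*for all large $n$, all graphs $A$ of maximum degree at most $d$, and all $P^*$. Then $\mathrm{NP}=\mathrm{RP}$.*

By randomly relabeling the data, the same conclusion holds for algorithms that only work for a uniformly random $P^*$.

With $r=2$, the theorem covers every efficient method that reads the bipartite network through its co-occurrence, covariance or correlation matrix. This includes the graphical lasso followed by unipartite matching. It also includes the penalized inverse covariance algorithm of Arroyo et al., run for polynomially many steps, since that algorithm uses $B$ only through its sample covariance. Their pseudolikelihood algorithm reads the individual columns and is not covered.

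### 3.1 Matching via the columns, factorization and convex optimization

The next result describes the easy cases. It is assembled from known tools, and it shows that the hardness in Theorem 1 is caused by collapsing.

**Theorem 2.** *Fix $d$ and $\theta\ne0$. There are constants $C,c>0$ such that the following statements hold with probability $1-o(1)$, uniformly in $A$ and $P^*$.*

1. *If $m\ge C\log n$, an exact matching can be computed from $(A,B)$ in polynomial time.*
2. *If $C\log n\le m\le c\sqrt n$, an exact matching can be computed from $(A,BB^\top)$ in polynomial time.*
3. *If $\theta\ge-1/d$ and $m\ge n^3$, an exact matching can be computed from $(A,BB^\top)$ in randomized polynomial time.*
4. *If $m\ge n^3$, every solution of (2) is an exact matching.*

Part 3 includes every positive coupling. Together with Theorem 1(i), it places the computational transition at $\theta d=-1$ in the limit of weak couplings.

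Part 2 shows that difficulty is not monotone in the sample size. A projection of few columns can be factored to recover those columns. An analyst who receives the projection of many columns cannot go back and discard most of them.

### 3.2 Hiding a permutation via a linear code

We outline the reduction. It starts with a binary linear code $\mathcal C$ and a word $p=w+e$, where $w\in\mathcal C$ is the nearest codeword and is hard to find.

For each coordinate $i$, the graph has three special vertices $u_{i,0},u_{i,1},v_i$. It is built so that every $c\in\mathcal C$ gives an automorphism exchanging $u_{i,0}$ and $u_{i,1}$ exactly when $c_i=1$. Adding the edges $u_{i,0}v_i$ gives $A$. Adding the edges $u_{i,w_i}v_i$ instead gives an isomorphic graph $W$.

The rest of the graph encodes a system of Boolean constraints. A typical configuration contains, in secret-shared form, the error $e$ and a codeword $\gamma$. It steers the neighbors of the special vertices in two ways. It cancels the low-order effect of an edge $u_{i,\gamma_i}v_i$, and it displays the bit $\gamma_i+e_i$ in the correlations of these vertices.

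The added edges make $\gamma=w$ overwhelmingly likely. Their own effect is then canceled, and the displayed word is $p$. Consequently the low-order moments of the model on $W$ can be computed from $p$, without knowing $w$. A local limit theorem turns these moments into a sample of the projection.

## 4 Conclusion

A one-mode projection can retain all the information about a vertex correspondence and still put that correspondence beyond the reach of efficient algorithms. This happens with bounded degrees, a known graph and one known coupling, where the original bipartite network is easy to match.

The result has limitations. The hard graphs are specially constructed, and we make no claim about random graphs. The accuracy bound concerns vertices and is amplified by padding, so it does not say that most edges must be misaligned. The exponent $C_0$ is large, and the range $\sqrt n\ll m<n^{C_0}$ remains open, as does the exact threshold for a fixed $d$.

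# Appendix

We first fix some conventions. We write $x_S=\prod_{i\in S}x_i$, and $|c|$ for the Hamming weight of a binary word. Distances between distributions are in total variation. Constants may depend on $r,d,\theta,\varepsilon$ unless we say otherwise. For $\theta<0$, each edge contributes a factor proportional to $1-\lambda x_ix_j$ to (1).

We will also use the following elementary fact. If two distributions are reweighted by the same function with values in $[e^{-E},e^E]$ and then normalized, their distance grows by a factor of at most $2e^{2E}$.

## A Proof of Theorem 1

We prove five lemmas and then combine them.

### A.1 From moments to a projection

The first lemma is a local limit theorem in growing dimension. The Fourier method is the one that de Launey and Levin (2010) used for Gram matrices of uniform signs.

**Lemma 1.** *There is $C_0(r)$ such that the following holds for $m\ge n^{C_0}$. Given numbers within $1/m$ of the moments $\mathbb Ex_S$ of (1), for all $|S|\le2r$, one can draw in polynomial time an array whose law is within $o(1)$ of that of $B^{[r]}$. The bound is uniform in $W$.*

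*Proof.* For a column $b\in\{0,1\}^n$, let $\chi(b)=(\prod_{i\in S}b_i)_{1\le|S|\le r}\in\mathbb Z^D$, where $D\le n^r$. Denote its mean by $\bar\chi$ and its covariance by $\Gamma$, and let $M(h)=\mathbb Ee^{\langle h,\chi-\bar\chi\rangle}$. We claim that, for real $h$ with $\|h\|_1\le1$ and for $\omega\in[-\pi,\pi]^D$,

$$
|M(h+\mathrm i\omega)|\le M(h)\,e^{-\sigma\|\omega\|^2},\qquad \sigma=cD^{-2r-1}. \tag{3}
$$

Choose $S$ to maximize $(2D)^{|S|}|\omega_S|$. Then $\sum_{S'\supsetneq S}|\omega_{S'}|\le|\omega_S|/2$ and $\omega_S^2\ge(2D)^{-2r}\|\omega\|^2/D$.

Fix $b$ outside $S$. The alternating sum of $\langle\omega,\chi(b)\rangle$ over the remaining coordinates is $\pm\sum_{S'\supseteq S}\omega_{S'}\prod_{i\in S'\setminus S}b_i$. Its absolute value lies in $[|\omega_S|/2,3\pi/2]$, so its distance from $2\pi\mathbb Z$ is at least $|\omega_S|/2$. Hence two of the values of $\langle\omega,\chi(b)\rangle$ differ by at least $2^{-r}|\omega_S|$ modulo $2\pi$.

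Under the law tilted by $h$, each configuration on $S$ has conditional probability bounded below by a constant. The conditional characteristic function therefore has modulus at most $1-c'\omega_S^2$. This proves (3). Taking $h=0$ and $\omega\to0$ also gives $\Gamma\succeq2\sigma I$.

Now let $z\in\mathbb Z^D$ be such that $\bar z=z-m\bar\chi$ satisfies $\|\bar z\|\le n\sqrt{Dm}$. By Chebyshev's inequality, such points carry probability at least $1-n^{-2}$. Put $h=\Gamma^{-1}\bar z/m$. For large $C_0$ we have $\|h\|\le m^{-2/5}$ and $\|h\|_1\le1$. Fourier inversion gives

$$
\mathbb P(B^{[r]}=z)=(2\pi)^{-D}\int_{[-\pi,\pi]^D}M(h+\mathrm i\omega)^m\,e^{-\langle h+\mathrm i\omega,\bar z\rangle}\,d\omega .
$$

Since $\|\chi-\bar\chi\|\le\sqrt D$, Taylor expansion shows that for $\|\omega\|\le m^{-2/5}$ the integrand is

$$
\exp\Big(-\frac{\bar z^\top\Gamma^{-1}\bar z}{2m}-\frac m2\,\omega^\top\Gamma\omega+O(D^{3/2}m^{-1/5})\Big).
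$$

Without the error term, and with the integral taken over $\mathbb R^D$, the formula gives the density $g(z)$ of $\mathcal N(m\bar\chi,m\Gamma)$. The region $\|\omega\|>m^{-2/5}$ carries a fraction at most $D/(2\sigma m^{1/5})$ of this Gaussian integral. By (3) and $\det\Gamma\le1$, the same region contributes at most $2g(z)(2\pi m)^{D/2}e^{-\sigma m^{1/5}}$ to the actual probability.

For large $C_0(r)$, we conclude that $\mathbb P(B^{[r]}=z)=(1+o(1))g(z)$ uniformly. Also, $\|\nabla\log g\|\le(\|\bar z\|+\sqrt D)/(2\sigma m)$ on the unit cube around $z$, so $g$ varies there by a factor $1+o(1)$. Thus $B^{[r]}$ is within $o(1)$ of the Gaussian rounded to the nearest integer point.

The given moments determine the entries of $\bar\chi$ and $\Gamma$ within $3/m$. Using these estimates changes the Gaussian by $O\big(\sqrt{D/(\sigma m)}+D/(\sigma m)\big)=o(1)$, by Pinsker's inequality. We sample this Gaussian to sufficient precision and round. ∎

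### A.2 A block that acts as one spin of large degree

The next lemma builds on the phase gadgets introduced by Sly (2010). We need two further properties, namely exponentially small error and a large symmetry group.

**Lemma 2.** *Let $\Delta\ge3$ satisfy $(\Delta-1)\lambda>1$, and let $\rho_*$ be the positive solution of $\operatorname{atanh}\rho=(\Delta-1)\operatorname{atanh}(\lambda\rho)$. There is a compact interval $I\subset[\rho_*/4,1)$ with the following property.*

*Given $\ell$ and $L$, a randomized algorithm running in time $\mathrm{poly}(2^\ell,L)$ produces, with probability at least $3/4$, a connected bipartite graph $\mathcal S$ of maximum degree at most $\Delta$, called a block. The block has $2^\ell$ vertices called ports, which are labeled by $\{0,1\}^\ell$, lie on one side, and have degree at most $\Delta-1$. Moreover:*

*(a) Each permutation of the labels given by an automorphism of the rooted binary tree of depth $\ell$ is induced by an automorphism of $\mathcal S$.*

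*(b) The Ising law on $\mathcal S$ is within $2^{\ell+1-L}$ of the $x$-marginal of an "ideal" law of a pair $(Y,x)$, where the phase $Y$ is a sign. The ideal law is invariant under $(Y,x)\mapsto(-Y,-x)$. Given $Y$, the ports are independent with mean $\rho Y$, for some $\rho\in I$. For each vertex set $S$, the function $f_S=\mathbb E[x_S\mid Y,\text{ports}]$ depends only on $Y$ and on a known set of at most $|S|$ ports.*

*(c) With probability $0.99$, in time $\mathrm{poly}(2^\ell,L,1/\epsilon)$, one can estimate $\rho$ and all $f_S$ with $|S|\le2r$ to within $O(\epsilon+2^{\ell-L}+e^{-c2^\ell})$.*

*Proof.* Flipping the spins on one side of a bipartite graph changes the sign of the coupling. We may therefore work with edge factors $1+\lambda x_ix_j$.

*The basic gadget.* We use Lemma 9 of Cai et al. (2016), with their Definitions 6 and 7. In our setting it gives constants $-1<a_-<a_+<1$ with the following property. For any $T$ and $\epsilon_1$, one can construct in time $\mathrm{poly}(T,1/\epsilon_1)$, with probability $3/4$, a bipartite graph of maximum degree at most $\Delta$ with $2T$ terminals of degree at most $\Delta-1$ on one side. Its configurations split into two phases, each of probability at least $(1-\epsilon_1)/2$. In phase $\pm$, the terminal law is pointwise within a factor $1\pm\epsilon_1$ of the product law with mean $a_\pm$.

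The Ising law is invariant under a global flip, so taking $T$ large shows that $a_-=-a_+$. Symmetrizing, we can write the law as $(\nu^++\nu^-)/2$, where $\nu^-$ is the flip of $\nu^+$ and the same terminal estimates hold.

We next raise the terminal mean. Start with more terminals, make them the leaves of $(\Delta-1)$-ary trees of constant depth, and use the roots as the new terminals. Each level applies the map $a\mapsto\tanh((\Delta-1)\operatorname{atanh}(\lambda a))$ to the mean, and the iterates converge to $\rho_*$. We may thus assume that the mean is a constant $\rho_0\in[\rho_*/2,1)$, and that the multiplicative error is $\epsilon_1=\min(\rho_0^2,1-\rho_0)/10$. The terminals are positively correlated and so lie in one component, and we discard all other components. Call $T$ of the terminals inputs and the other $T$ outputs.

*The block.* The core consists of $T$ binary trees of depth $\ell$. For each label $j\in\{0,1\}^\ell$, take a chain of $L$ copies of the basic gadget. Join the $h$-th input of the first copy to leaf $j$ of tree $h$. Join the $h$-th output of each copy to the $h$-th input of the next. Port $j$ is the first output of the last copy. Applying one automorphism to all the trees, and permuting the chains accordingly, proves (a).

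*The phases agree.* Attach a latent sign to each of the $G=2^\ell L$ copies, using the decomposition $(\nu^++\nu^-)/2$. Replacing the terminal laws by product laws changes the weight of each sign vector $\mathbf Y$ by a factor between $(1-\epsilon_1)^G$ and $(1+\epsilon_1)^G$. After this replacement the weight is $\phi(\mathbf Y)^T$. Here $\phi$ is the partition function of the ferromagnet on one tree and its corresponding terminals, with each terminal tied to its latent sign by a factor $1+\rho_0Yx$.

If $\mathbf Y$ is not constant, two opposite signs are joined by a path with two edges of strength $\rho_0$ and at most $2\ell+2$ edges of strength $\lambda$. In the Edwards–Sokal (1988) representation, $\phi(\mathbf Y)/\phi(\mathbf 1)$ is the probability, under the wired random-cluster measure, that no open path joins opposite signs. An edge of strength $a$ is open with conditional probability at least $a$. Therefore

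$$\phi(\mathbf Y)/\phi(\mathbf 1)\le1-\rho_0^2\lambda^{2\ell+2}.$$

Take $T\ge(L+2G)\rho_0^{-2}\lambda^{-2\ell-2}$, which is polynomial in $2^\ell$ and $L$. A union bound shows that all signs agree except with probability $2^{-L}$. Their common value is $Y$.

*The ports forget the core.* Condition on all signs being $+$ and on the core. The chains are then independent. The law of the last outputs of a chain is a normalized row of $\mathsf M^L$, where

$$
\mathsf M(y,y')=\sum_z\prod_{h=1}^T(1+\lambda y_hz_h)\ \nu^+(\text{inputs}=z,\ \text{outputs}=y').
$$

This matrix is entrywise within a factor $1\pm\epsilon_1$ of a rank-one matrix whose rows are proportional to the product law. Its projective diameter is thus at most $2\log\frac{1+\epsilon_1}{1-\epsilon_1}\le\frac12$. By Birkhoff (1957), a positive matrix of diameter $\kappa$ contracts Hilbert's projective metric by the factor $\tanh(\kappa/4)$, which here is at most $\epsilon_1$.

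Hence the law of a port changes by at most $2^{-L}$ as the core varies. Let $\rho$ be its mean for one fixed configuration of the leaves. Then $|\rho-\rho_0|\le3\epsilon_1$, so $\rho\in I:=[\rho_0/2,(1+\rho_0)/2]$.

Define the ideal law as follows. Draw $Y$ uniformly, and draw the core from its law given that all signs equal $Y$. Draw the ports independently with mean $\rho Y$. Finally, draw each chain from its conditional law given the signs, the core and its port. The total error is at most $(2^\ell+1)2^{-L}$, and $f_S$ involves only the ports of chains that meet $S$. This proves (b).

For (c), zero-field ferromagnets can be approximately sampled in polynomial time (Jerrum and Sinclair, 1993; Randall and Wilson, 1999). Under the ideal law, the majority of the ports equals $Y$ except with probability $e^{-c2^\ell}$. Each required quantity is a bounded expectation conditioned on an event of probability bounded below. There are polynomially many of them, so empirical averages suffice. ∎

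### A.3 Masking an edge

For $s=(u_0,u_1,v)\in\{\pm1\}^3$ and $0<\mu<1$, define a probability law on triples $y\in\{\pm1\}^3$ by

$$
Q_s(y)=\frac{(1-\mu u_0y_1)(1+\mu u_1y_1)(1-\mu u_0y_2)(1-\mu u_1y_2)(1-\mu vy_3)}{8(1-\mu^4)}. \tag{4}
$$

Its coordinates are independent, with means

$$
\frac{\mu(u_1-u_0)}{1+\mu^2},\qquad-\frac{\mu(u_0+u_1)}{1+\mu^2},\qquad-\mu v. \tag{5}
$$

In particular, the eight laws are distinct. Exchanging $u_0$ and $u_1$ has the same effect as negating $y_1$.

Write $\mathbb E_s$ for expectation under $Q_s^{\otimes k}$. Let $\mathcal V$ be the span of the functions of $k$ triples that depend on at most $q$ of them. Given positive functions $F_0,F_1$ of $s$, we call positive functions $g_0,g_1$ of $k$ triples *masks* if, for all $s$, all $j\in\{0,1\}$ and all $f\in\mathcal V$,

$$
\mathbb E_s[g_j]=F_j(s),\qquad\frac{\mathbb E_s[g_0f]}{F_0(s)}=\frac{\mathbb E_s[g_1f]}{F_1(s)}. \tag{6}
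$$

**Lemma 3.** *Fix $q$.*

*(a) For each compact $I'\subset(0,\infty)$ there are $\epsilon_0>0$ and $k_0$, depending only on $I'$ and $q$, such that masks exist whenever $k\ge k_0$, $k\mu\in I'$ and $|F_j-1|\le\epsilon_0$.*

*(b) For any positive $F_0,F_1$ and compact $I'\subset(0,1)$, there is $k$ such that masks exist for all $\mu\in I'$.*

*In both cases, for fixed $k,F_0,F_1$, the masks can be bounded above and below by positive constants independent of $\mu$.*

*Proof.* (a) For $b\in[-1,1]^3$, let $\kappa_b(y)=\prod_{h=1}^3(1+b_hy_h)$ and $\psi_s(b)=\sum_yQ_s(y)\kappa_b(y)$. By (5), as $k\to\infty$,

$$
\psi_s(b)^{k-q}-e^{k\mu\langle a_s,b\rangle}\to0,\qquad a_s=(u_1-u_0,\,-u_0-u_1,\,-v),
$$

uniformly in $b$ and in $k\mu\in I'$.

The vectors $a_s$ are distinct. So for each $c>0$, the functions $b^\alpha e^{c\langle a_s,b\rangle}$, indexed by $s$ and by monomials of degree at most $3q$, are linearly independent on the cube. By compactness, the Gram matrix of the functions $b^\alpha\psi_s^{k-q}$ has a uniformly bounded inverse for large $k$. Hence there are $\varphi_j$, with $\varphi_j-1$ in their span and $\|\varphi_j-1\|_\infty=O(\epsilon_0)\le1/2$, such that

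$$
\int\varphi_j\,\psi_s^{k-q}\,P\,db=F_j(s)\int\psi_s^{k-q}\,P\,db
$$

for every $s$ and every polynomial $P$ of degree at most $3q$.

By (5) and the symmetries of the cube, $Z=\int\psi_s^k\,db$ does not depend on $s$. Set

$$
g_j(y^{(1)},\dots,y^{(k)})=\frac1Z\int\varphi_j(b)\prod_{l=1}^k\kappa_b(y^{(l)})\,db .
$$

If $f$ depends on $q$ triples, then $\mathbb E_s[f\prod_l\kappa_b(y^{(l)})]=\psi_s(b)^{k-q}P(b)$ for a polynomial $P$ of degree at most $3q$. This gives (6). The bounds on $g_j$ follow from those on $\varphi_j$.

(b) Let $\mathcal P_s$ be the orthogonal projection onto $\mathcal V$ in $L^2(Q_s^{\otimes k})$. A product orthonormal basis of $\mathcal V$ has $O(k^q)$ uniformly bounded elements. Therefore $\|\mathcal P_sf\|_\infty\le Ck^q\,\mathbb E_s|f|$.

Partition the sample space into sets $\Omega_s$, according to which $Q_s$ is nearest to the empirical law of the triples. Then $Q_s^{\otimes k}(\Omega_s^c)\le Ce^{-ck}$. It follows that the linear map

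$$
(P_s)_s\ \longmapsto\ \Big(\mathcal P_s\sum_{s'}\mathbf 1_{\Omega_{s'}}P_{s'}\Big)_s
$$

on $\mathcal V^8$ differs from the identity by $O(k^qe^{-ck})$ in the operator norm induced by the supremum norm. For large $k$, the constant vector $(F_j(s))_s$ therefore has a preimage $(P_s)_s$ with $\|P_s-F_j(s)\|_\infty\le F_j(s)/2$. Then $g_j=\sum_s\mathbf 1_{\Omega_s}P_s$ is positive and satisfies $\mathbb E_s[g_jf]=F_j(s)\mathbb E_s[f]$ for all $f\in\mathcal V$. ∎

### A.4 A decoding problem with a linear margin

The following encoding uses the tensor-code idea of Austrin and Khot (2014).

**Lemma 4.** *Suppose a system of quadratic equations over $\mathbb F_2$ has exactly one solution $\xi^*\in\mathbb F_2^N$, and let $K=4N^4$. In randomized polynomial time, with probability $1-o(1)$, one can construct a linear code $\mathcal C\subseteq\mathbb F_2^K$ of dimension at most $N+N^2$, a word $p$, and an efficiently computable and invertible encoding $\operatorname{Enc}$ with the following property. For $e=\operatorname{Enc}(\xi^*)$, the word $w=p+e$ lies in $\mathcal C$, and*

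$$
|e+c|-|e|\ge K/32\qquad\text{for all }c\in\mathcal C\setminus\{0\}. \tag{7}
$$

*Proof.* Draw $M=N^2$ uniform vectors $a_1,\dots,a_M\in\mathbb F_2^N$. Except with probability $2^Ne^{-M/8}$, each nonzero $\xi$ has $a_i^\top\xi=1$ for at least $M/4$ indices. Each nonzero matrix $Z$ then has $a_i^\top Za_j=1$ for at least $M^2/16$ pairs $(i,j)$.

Linearize the equations by replacing $\xi\xi^\top$ with a matrix variable $\Xi$. Let $\mathcal L$ be the resulting affine space of pairs $(\xi,\Xi)$. For $i,j\in[M]$ and $b,b'\in\mathbb F_2$, put

$$
\Phi(\xi,\Xi)_{i,j,b,b'}=(a_i^\top\xi+b)(a_j^\top\xi+b')+a_i^\top(\Xi+\xi\xi^\top)a_j .
$$

The quadratic terms cancel, so $\Phi$ is affine. Write $\Phi(\mathcal L)=p+\mathcal C$, and let $\operatorname{Enc}(\xi)=\Phi(\xi,\xi\xi^\top)$. This word displays every $a_i^\top\xi$, and so determines $\xi$.

The four coordinates belonging to $(i,j)$ have total weight $1$ if $a_i^\top(\Xi+\xi\xi^\top)a_j=0$, and weight $3$ otherwise. Thus $|e|=M^2$. By uniqueness of $\xi^*$, any other word in $p+\mathcal C$ comes from a pair with $\Xi\ne\xi\xi^\top$. Its weight is at least $M^2+M^2/8=|e|+K/32$. ∎

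### A.5 Hiding the solution of a constraint system

A *constraint system* is a family of constraints $\alpha$, each listing a set $\mathcal A_\alpha$ of allowed assignments to some bits. A *symmetry* is a binary vector $\sigma$ such that $\mathcal A_\alpha+\sigma|_\alpha=\mathcal A_\alpha$ for every $\alpha$. The next lemma combines secret sharing, as in Ishai, Sahai and Wagner (2003), with the parity constraints of Tseitin (1968).

**Lemma 5.** *Fix $t\ge1$. Let $\mathcal Q$ be a quadratic system over $\mathbb F_2$ whose variables are designated secret or public. In polynomial time one can build a constraint system with at most five bits per constraint. Its bits are the public variables, some auxiliary bits, and, for each secret, $2t+1$ shares that represent it as their sum. The following hold.*

*(a) Every solution represents a solution of $\mathcal Q$, and all solutions of $\mathcal Q$ have the same positive number of representations.*

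*(b) Let $U$ be a set of at most $t$ bits. For a uniform representation of a solution of $\mathcal Q$, the law of $U$ depends only on a known set of at most $2t$ public bits. It can be computed from their values in polynomial time.*

*(c) Suppose a translation of the variables changes only variables that occur in no product, and leaves every equation unchanged. Then it is represented by a symmetry that flips no share of an unchanged secret.*

*Proof.* Substitute the shares, and expand each equation as $f_1+\dots+f_M=0$, where each term depends on at most two bits. Pad with zero terms so that $M>t$. For this equation take an $M\times M$ grid, with one auxiliary bit on each edge. Require the bits incident to the first vertex of row $i$ to sum to $f_i$, and those incident to any other vertex to sum to zero. The grid is connected, so these constraints are solvable exactly when $\sum_if_i=0$. The number of solutions is then constant. This proves (a).

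For (b), call a row or column touched if one of its edges is in $U$. Each grid has an untouched row and an untouched column. Consider two term vectors with zero sum that agree on the touched rows. Their difference is supported on an even number of untouched rows. Join the first vertices of these rows in pairs, by paths inside the untouched rows and one untouched column. Adding these paths is a bijection between the two solution sets, and it does not change $U$.

Hence the law of $U$, given the shares and public bits, depends on at most $2t$ of them. These are the ones in $U$ and the ones in the terms of touched rows. Any $2t$ shares are independent and uniform, whatever the secrets are. To compute the law, enumerate these shares, complete each term vector arbitrarily to have zero sum, and use Gaussian elimination.

For (c), flip the changed public bits and one share of each changed secret. In each equation the terms change by constants with zero sum. A fixed set of grid edges compensates for this change, and flipping those edges as well preserves every constraint. ∎

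### A.6 The reduction

We now prove the theorem. Turning parity symmetries into graph automorphisms goes back to Cai, Fürer and Immerman (1992). Computing local marginals without knowing a witness is the idea behind the reduction of Broadbent and Grilo (2022).

By Valiant and Vazirani (1986), $\mathrm{NP}=\mathrm{RP}$ follows if uniquely satisfiable formulas can be solved in randomized polynomial time. Introducing one variable per gate turns such a formula into a quadratic system with one solution. Fix such a system, with $N$ variables and size polynomial in $N$. Apply Lemma 4 once to obtain $\mathcal C$ and $p$. It suffices to find $w$. We call a quantity *negligible* if it is $2^{-\Omega(N)}$.

**Step 1: constants.** Put $t=20r$ and $q=2t$. For a rational $\tau\in(0,1)$, define

$$
F_j(s)=\frac{(1-\tau u_0v)(1+\tau u_1v)}{1-\lambda u_jv},\qquad
\zeta=\frac{1-\lambda^2\tau^2}{1-\lambda^2}\Big(\frac{1-\lambda\tau}{1+\lambda\tau}\Big)^{1/32}. \tag{8}
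$$

We need $\Delta,k,\tau$ such that Lemma 2 applies, masks exist for every $\mu\in\lambda I$, $\zeta<1$, and $\max(\Delta,2k+1)+3\le d$.

In case (i), take $\Delta=\lceil(1+\eta/2)/|\theta|\rceil$ and $k=\lfloor1/(4|\theta|)\rfloor$. For small $|\theta|$, the degree bound holds and $(\Delta-1)\lambda\ge1+\eta/4$. Then $\operatorname{atanh}\rho_*\ge(1+\eta/4)\rho_*$, so $\rho_*\ge c(\eta)>0$. Consequently $k\mu\in[c(\eta)/20,1/4]$ for all $\mu\in\lambda I$.

Apply Lemma 3(a) to this interval, and fix $\tau$ small in terms of $\epsilon_0$. For all sufficiently small $|\theta|$, we have $k\ge k_0$, $|F_j-1|\le\epsilon_0$, and $\zeta=1-\lambda\tau/16+O(\lambda^2)<1$. This defines $\theta_0(\eta,r)$.

In case (ii), take any $\Delta\ge3$ with $(\Delta-1)\lambda>1$. Choose $\tau$ close enough to $1$ that $\zeta<1$, and take $k$ from Lemma 3(b). Set $d_0=\max(\Delta,2k+1)+3$.

Finally, fix an integer $j_0$ with $2^{j_0}\ge1+6/\varepsilon$, and a matrix $R\in\mathbb F_2^{j_0\times K}$. We will use the matching algorithm to guess $Rw$.

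**Step 2: the constraint system.** Let $\hat\rho\in I$ be a rational estimate of the parameter $\rho$ of the block, which is specified in Step 3. Compute bounded masks $g_0,g_1$ for $\mu=\hat\rho\lambda$. This is a linear program of constant size.

Identify a bit $b$ with the sign $(-1)^b$, so that the masks are functions on $(\mathbb F_2^3)^k$. Let $\delta\in(\mathbb F_2^3)^k$ have a one in the first position of every triple and zeros elsewhere.

The system $\mathcal Q$ has public variables $o_1,\dots,o_K\in(\mathbb F_2^3)^k$ and a public *tag* $o'\in\mathbb F_2^{j_0}$. Its secrets are $\xi\in\mathbb F_2^N$, $\gamma\in\mathbb F_2^K$, vectors $a_i$ and $a'$, nonnegative $2N$-bit integers $h_i$, and the gate values of a circuit. The circuit checks that $\xi$ solves the original system and that, for each $i$,

$$
h_i<\big\lceil2^Ng_{b}(a_i+b\delta)\big\rceil,\qquad b=\operatorname{Enc}(\xi)_i .
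$$

The equations of $\mathcal Q$ are the gate equations, the requirement that the circuit accepts, and the linear conditions

$$
\gamma\in\mathcal C,\qquad o_i=a_i+\gamma_i\delta,\qquad o'=a'+R\gamma. \tag{9}
$$

Every solution has $\xi=\xi^*$. So for $\gamma\in\mathcal C$, the number of solutions with prescribed $(\gamma,o,o')$ is

$$
\prod_{i=1}^K\big\lceil2^Ng_{e_i}\big(o_i+(e_i+\gamma_i)\delta\big)\big\rceil. \tag{10}
$$

Apply Lemma 5. Then add a constraint on each single bit and one constraint on the whole tag, all of which allow every assignment. Call a bit *rigid* if it is a share of a secret that is not a coordinate of $\gamma$.

By Lemma 5(c), each $c\in\mathcal C$ gives a symmetry $\sigma^c$ that flips no rigid bit and acts by

$$
\gamma\mapsto\gamma+c,\qquad o_i\mapsto o_i+c_i\delta,\qquad o'\mapsto o'+Rc. \tag{11}
$$

Conversely, a symmetry maps solutions to solutions. If it flips no rigid bit, then (9) shows that it acts as in (11) for some $c\in\mathcal C$.

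**Step 3: the graph.** Form the conflict graph of Feige et al. (1996). Its vertices are the pairs $(\alpha,z)$ with $z\in\mathcal A_\alpha$, and two vertices are adjacent when they disagree on a common bit. The vertices of the single-bit constraints are called *literals*, and we write $(y,b)$ for the literal asserting $y=b$.

Add a reference vertex $\star$, joined to each vertex $a$ by $\deg(a)-1\ge0$ parallel edges. Call this multigraph $H$. For signs $Y$ with $Y_\star=1$, and $I_a=(1+Y_a)/2$, we have

$$
\sum_{ab\in H}Y_aY_b=\text{const}+4\sum_{\text{conflicts }ab}I_aI_b-2\sum_{a\ne\star}I_a. \tag{12}
$$

The minimizers of (12) are the maximum independent sets of the conflict graph. The system is satisfiable, so these correspond bijectively to its solutions.

Replace each vertex $a$ of $H$ by a copy $\mathcal S_a$ of the block. Replace each edge $ab$ by $J$ *links*, each joining a port of $\mathcal S_a$ to a port of $\mathcal S_b$. For each $i\in[K]$, add three *hubs* $u_{i,0},u_{i,1},v_i$. For each triple $(y_1,y_2,y_3)$ of bits of $o_i$, join

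- $u_{i,b}$ to a port of $\mathcal S_{(y_1,b)}$, for $b=0,1$;
- each of $u_{i,0},u_{i,1}$ to a port of $\mathcal S_{(y_2,0)}$;
- $v_i$ to a port of $\mathcal S_{(y_3,0)}$.

The ports are assigned as follows. In any block, the $h$-th connection to $(\alpha,z)$ uses the port labeled $(\alpha,h,z)$, written in binary with fields of fixed length. For this purpose, treat $u_{i,b}$ as the pair $(u_i,b)$, and treat $v_i$ and $\star$ as pairs with second entry zero. Each port is used at most once.

For $c\in\mathcal C$, let $G_c$ be this graph with the edges $u_{i,c_i}v_i$ added. We color its vertices. A vertex of $\mathcal S_{(\alpha,z)}$ is colored by $\alpha$ and by whether it is a port. For literals of rigid bits, the color also records $z$. The reference block has two colors of its own, and each pair $\{u_{i,0},u_{i,1}\}$ and each $v_i$ has its own color.

Assign distinct positive integers to the colors, and attach to every vertex three pendant paths whose length is its color. Make the two colors of the tag constraint polynomially large, so that at least a fraction $1-\varepsilon/4$ of all vertices lie on paths hanging from tag blocks. Call the result $A_c$. It is a simple graph of maximum degree at most $d$. We set

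$$A=A_0,\qquad W=A_w .$$

These choices are not circular. The size of $H$ has a polynomial bound that does not depend on $\hat\rho$. From this bound we choose $J$, then $\ell$ with $2^\ell\ge N$ large enough for the labels, and then $L$. The requirements on $J$ and $L$ appear in Step 5, and $J$, $2^\ell$ and $L$ are all polynomial in $N$. This bounds $n$ and $m$ by polynomials in $N$. Only then do we draw the block and compute the estimates of Lemma 2(c), to any inverse-polynomial accuracy $\epsilon$ that we need. These two operations succeed together with probability at least $2/3$. In Steps 4–6 we assume that they do.

**Step 4: the exact matchings.** The symmetry $\sigma^w$ acts on $H$ by $(\alpha,z)\mapsto(\alpha,z+\sigma^w|_\alpha)$, and we let it act on hubs by $u_{i,b}\mapsto u_{i,b+w_i}$. On port labels, it adds to the last field a vector determined by the first field. This is an automorphism of the binary tree. By Lemma 2(a), it lifts to a color-preserving isomorphism from $G_0$ to $G_w$. Hence $A$ and $W$ are isomorphic.

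Now take any isomorphism from $A$ to $W$. The vertices of $G_c$ are exactly the vertices of degree at least three in $A_c$, and their colors can be read from the pendant paths. So we obtain a color-preserving isomorphism from $G_0$ to $G_w$.

The blocks are the components that remain after deleting the hubs and all edges between ports. The isomorphism therefore permutes the blocks, and induces an automorphism of $H$ that preserves each constraint. On literals it acts as a translation $\sigma$ that flips no rigid bit. A vertex $(\alpha,z)$ is determined within its constraint by the literals it conflicts with, so it is sent to $(\alpha,z+\sigma|_\alpha)$. Thus $\sigma$ is a symmetry, and it acts as in (11) for some $c\in\mathcal C$.

The attachments of the hubs force $u_{i,0}\mapsto u_{i,c_i}$, and the edges to $v_i$ then force $c=w$. We have shown that

$$
\text{every exact matching sends the tag block indexed by } z \text{ to the one indexed by } z+Rw. \tag{13}
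$$

The same is true of the paths hanging from these blocks.

**Step 5: a low-order moment depends on few public bits.** We next compute $\mathbb Ex_S$ for $|S|\le2r$, under the Ising law on $W$, without knowing $w$. Odd moments vanish. Pendant paths do not change the law of the other spins, and each path spin equals the spin at its root times a product of independent signs of mean $-\lambda$. So it suffices to treat even moments on $G_w$.

Replace the law of each block by its ideal law. There are polynomially many edges outside the blocks, and their number does not depend on $L$. By the reweighting fact, a polynomial $L$ makes the resulting error negligible. Summing out the spins in the blocks gives the phases and hubs the weight

$$
\prod_{ab\in H}(1-\rho^2\lambda Y_aY_b)^J\prod_{\text{hub }u\text{ joined to }\mathcal S_a}(1-\rho\lambda\,uY_a)\ \prod_{i=1}^K(1-\lambda u_{i,w_i}v_i). \tag{14}
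$$

Here a hub and its spin have the same name. By flip symmetry we may condition on $Y_\star=1$.

The last two products in (14) lie between $e^{-O(K)}$ and $e^{O(K)}$. A phase vector that does not minimize (12) loses a factor $e^{-\Omega(J)}$ in the first product. Take $J$ to be a large multiple of $K$ plus our bound on the number of vertices of $H$. Then non-minimizers have negligible total probability, and we restrict the law to solutions of the constraint system.

Given all phases and hubs, the ports belonging to different connections are independent. The law of the ports on one connection is an explicit function of $\rho$ and of the phases or hubs at its two ends. An unused port depends only on its own phase. By Lemma 2(b), the conditional expectation of $x_S$ is therefore an explicit function of at most $4r$ phases and hubs. Each phase is a function either of at most five bits or of the tag. Apart from the tag, at most $t=20r$ bits are involved.

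The weight (14) depends on a solution only through its public bits. Thus, given the hubs and the solution of $\mathcal Q$, the representation is uniform. Write $s_i=(u_{i,0},u_{i,1},v_i)$. Lemma 5(b) now gives

$$
\mathbb E[x_S\mid o,o',s]=\Psi_S(o,o',s), \tag{15}
$$

where $\Psi_S$ depends on the tag, on at most $4r$ hubs, and on at most $q$ bits of $o$. From the estimates in Lemma 2(c), we can compute $\Psi_S$ in polynomial time within $O(\epsilon)$ plus a negligible error. Neither $e$ nor $w$ enters this computation.

**Step 6: the law of the public bits and hubs.** In a solution, the literal $(y,b)$ has phase $(-1)^{y+b}$. The middle product in (14) is therefore proportional to $\prod_iQ_{s_i}^{\otimes k}(o_i)$, with $\mu=\rho\lambda$ in (4).

Replace $\rho$ by $\hat\rho$ in this product, and remove the ceilings in (10). This changes the law by $O(K\epsilon)$ plus a negligible error. The tag is then uniform and independent of $(\gamma,o,s)$, and the latter has weight

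$$
\mathbf 1\{\gamma\in\mathcal C\}\prod_{i=1}^K\frac18\,g_{e_i}\big(o_i+(e_i+\gamma_i)\delta\big)\,Q_{s_i}^{\otimes k}(o_i)\,(1-\lambda u_{i,w_i}v_i). \tag{16}
$$

Consider one factor, drop the index $i$, and put $b=e+\gamma$. Adding $\delta$ to $o$ has the same effect on $Q_s^{\otimes k}$ as exchanging $u_0$ and $u_1$. By (6) and (8), summing the factor over $o$ gives

$$
\frac18(1-\tau u_bv)(1+\tau u_{1-b}v)\,\frac{1-\lambda u_wv}{1-\lambda u_\gamma v}.
$$

If $\gamma=w$, the sum of this expression over $s$ is $1$. If $\gamma\ne w$, use $(1-\lambda u_\gamma v)^{-1}=(1+\lambda u_\gamma v)/(1-\lambda^2)$. The sum is then $(1-\lambda\tau)^2/(1-\lambda^2)$ when $e=0$, and $(1+\lambda\tau)^2/(1-\lambda^2)$ when $e=1$.

Restoring the indices, the codeword $\gamma=w$ has total weight $1$. For $c\in\mathcal C\setminus\{0\}$, the codeword $\gamma=w+c$ has total weight

$$
\Big(\frac{1-\lambda^2\tau^2}{1-\lambda^2}\Big)^{|c|}\Big(\frac{1-\lambda\tau}{1+\lambda\tau}\Big)^{|e+c|-|e|}\le\zeta^K,
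$$

by (7). There are at most $2^{N+N^2}$ codewords and $K=4N^4$. Hence $\gamma=w$ except with negligible probability.

Given $\gamma=w$, we have $e+\gamma=p$. The pairs $(o_i,s_i)$ are then independent, with laws

$$
\frac18\,g_{e_i}(o_i+p_i\delta)\,Q_{s_i}^{\otimes k}(o_i)\,(1-\lambda u_{i,\,p_i+e_i}\,v_i). \tag{17}
$$

By (8), the product $F_j(s)(1-\lambda u_jv)$ is the same for $j=0$ and $j=1$. It follows from (6) that, under (17), the joint law of $s_i$ and any $q$ triples of $o_i$ is the same for $e_i=0$ and $e_i=1$. When $p_i=1$, apply (6) after exchanging $u_0$ and $u_1$.

We may therefore average (15) using (17) with $e_i$ replaced by zero, and this requires only the known word $p$. Choosing $\epsilon$ to be a small multiple of $1/(Km)$, with $m$ replaced by its polynomial upper bound, gives every moment of order at most $2r$ within $1/m$. By Lemma 1, we can draw in polynomial time an array within $o(1)$ of the law of $B^{[r]}$ for the graph $W$.

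**Step 7: recovering the codeword.** Run the assumed algorithm on $A$ and this array, and choose a uniform vertex $i$. If $i$ hangs from the tag block $z$ and $\hat\pi(i)$ hangs from the tag block $z'$, return $z+z'$. Otherwise return zero. By (13), for every $R$ and large $N$, the answer equals $Rw$ with probability at least

$$
\tfrac23\big(\varepsilon-\varepsilon/4-o(1)\big)\ge\varepsilon/3 .
$$

Given a uniform $a\in\mathbb F_2^K$, choose a uniform nonzero $b\in\mathbb F_2^{j_0}$ and a uniform $R$ subject to $b^\top R=a^\top$. Predict $a^\top w$ by taking the inner product of $b$ with our guess for $Rw$. Averaged over $a$, the matrix $R$ is uniform and independent of $b$. A correct guess gives a correct prediction. For a wrong guess, the probability of a correct prediction minus that of an incorrect one is $-1/(2^{j_0}-1)\ge-\varepsilon/6$. The prediction is thus correct with probability at least $1/2+\varepsilon/12$.

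The theorem of Goldreich and Levin (1989) turns a randomized predictor of $a^\top w$ with constant advantage into a polynomial-time algorithm that outputs a list containing $w$, with probability at least $1/2$. For each word $w'$ on the list, we decode $p+w'$ and test the result in the original equations. This finds $\xi^*$ with probability bounded away from zero, and so $\mathrm{NP}=\mathrm{RP}$. ∎

## B Proof of Theorem 2

**Part 1.** For fixed $d$ and $\theta$, the algorithm of Bresler (2015) recovers $W$ in polynomial time from $C\log n$ samples, with probability $1-o(1)$. The algorithm of Luks (1982) finds an isomorphism between two isomorphic graphs of bounded degree in polynomial time.

**Part 2.** We use the Schur independence criterion of Kueng and Tropp (2021). Let $X_1,\dots,X_m$ be the columns of $X$, and let $\circ$ denote the entrywise product. We first show that, with probability $1-o(1)$, the vectors $\mathbf 1$ and $X_k\circ X_l$ for $k<l$ are linearly independent.

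Expose $X$ one row at a time. Given the earlier rows, the entries of the next row are independent, and each takes either sign with probability at least $p_0=(1+e^{2d|\theta|})^{-1}$. A nonzero multilinear polynomial of degree at most two is then nonzero with probability at least $p_0^2$. To see this, fix all variables outside one monomial of top degree. So, until the rank of these vectors is full, each new row increases it with conditional probability at least $p_0^2$. A binomial tail bound proves the claim for $m\le p_0\sqrt n$.

On this event the columns are linearly independent, as one sees by multiplying a linear relation entrywise by $X_1$. Let $G=XX^\top$. A symmetric matrix with range contained in that of $G$ has the form $M=XDX^\top$. By the claim, its diagonal is constant exactly when $D$ is diagonal. We can therefore compute the space $\{XDX^\top:D\text{ diagonal}\}$ by solving linear equations.

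Since $MG^+X=XD$, the common eigenspaces of the matrices $MG^+$ on the range of $G$ are the lines spanned by the columns. For a rational basis of this space the eigenvalues are rational, so these lines can be computed exactly in polynomial time. This gives the columns up to sign and order. The signs are determined by the known sum $X\mathbf 1$. Part 1 now applies.

**Parts 3 and 4.** We use the standard reduction from likelihood maximization to sampling and counting (see Singh and Vishnoi, 2014). For couplings $\Theta=(\Theta_{ij})_{i<j}$, with partition function $Z(\Theta)$, let

$$
\mathcal L(\Theta)=\log Z(\Theta)-\frac1m\sum_{i<j}\Theta_{ij}(XX^\top)_{ij}.
$$

Let $\mathcal K$ be a convex set that contains $\Theta^*=\theta W$ and on which the row sums $\sum_j|\Theta_{ij}|$ are bounded by a constant. For $\Theta\in\mathcal K$, conditioning on all spins but two shows that

$$\operatorname{Var}_\Theta\Big(\sum_{i<j}E_{ij}x_ix_j\Big)\ge c\max_{i<j}E_{ij}^2$$

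for every array $E$. The left side is the Hessian of $\mathcal L$ in the direction $E$.

With probability $1-o(1)$, all empirical correlations are within $\sqrt{6\log n/m}$ of their means. Since $\sum_{i<j}|\Theta_{ij}-\Theta^*_{ij}|=O(n)$ on $\mathcal K$, we get, simultaneously for all $\Theta\in\mathcal K$,

$$
\mathcal L(\Theta)-\mathcal L(\Theta^*)\ge\frac c2\max_{i<j}(\Theta_{ij}-\Theta^*_{ij})^2-O\Big(n\sqrt{\frac{\log n}m}\Big). \tag{18}
$$

For $m\ge n^3$ the last term is $o(1)$. Taking $\mathcal K$ to contain all the matrices $\theta P^\top AP$ proves part 4.

For part 3 with $\theta>0$, let $\mathcal K$ consist of the nonnegative couplings with row sums at most $\lceil d\theta\rceil$. All these models can be approximately sampled in polynomial time (Jerrum and Sinclair, 1993; Randall and Wilson, 1999).

For $-1/d\le\theta<0$, let $\mathcal K$ consist of the couplings with absolute row sums at most $1$. The influence of spin $j$ on spin $i$ is at most $\tanh|\Theta_{ij}|$. By concavity,

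$$\sum_i\tanh|\Theta_{ij}|\le n\tanh(1/n)\le1-\frac1{4n^2}.$$

Path coupling (Bubley and Dyer, 1997) shows that Glauber dynamics mixes in polynomial time on all of $\mathcal K$.

In either case, a sample $x$ from the model $\Theta$ gives the stochastic gradient $\big(x_ix_j-(XX^\top)_{ij}/m\big)_{i<j}$ of $\mathcal L$. These gradients and the diameter of $\mathcal K$ are $O(n)$ in Euclidean norm, and projection onto $\mathcal K$ is a convex quadratic program. Projected stochastic gradient descent (Nemirovski et al., 2009), with sufficiently accurate samples, therefore finds a $1/n$-minimizer of $\mathcal L$ on $\mathcal K$ in polynomial time, with probability $1-o(1)$. By (18), the entries of this point that exceed $|\theta|/2$ in absolute value are exactly the edges of $W$. Luks's algorithm then gives an exact matching. ∎
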